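# Security Properties of Neural Networks under Parameter Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed ReLU network, non-interference, counterfactual fairness, monotonicity and inversion resistance are all co-NP-complete. We ask whether they remain equally hard when they must hold for every network within a tolerance of the given one. No parameter is shared and none is exact.

The four properties separate. Those that demand the same answer on two inputs, non-interference and counterfactual fairness, remain co-NP-complete at any depth. Monotonicity and inversion resistance become ∀ℝ-complete. So do the other two once "the same answer" is weakened to "outputs within δ". Hardness holds for fully connected networks with one input, one output and two hidden layers, with the same tolerance on every weight and bias. For monotonicity this depth is optimal unless NP = ∃ℝ, and every counterexample may need exponentially many bits. The reduction also shows that minimising a sum of linear ratios over a box is ∃ℝ-complete.

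## 1 Introduction

Let $N_\theta$ be a ReLU network whose parameter vector $\theta$ is known only to lie in a box $W$, as happens when a model is written to analog hardware. A certificate for the device has to cover every $\theta\in W$. If the property concerns one evaluation of the network, and no parameter is shared, this costs nothing in complexity. Each weight is multiplied by a single node value, and the product can be taken as a new variable subject to linear constraints.

Many security properties concern two evaluations. Non-interference compares inputs with the same public part, fairness compares an input with its counterfactual, monotonicity compares ordered inputs, and inversion resistance compares inputs that lead to the same output region. Wurm [16] proves all four co-NP-complete for a fixed network, and treats parameter faults separately, for safety. We ask what the four properties cost under faults.

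Both evaluations take place on the same device, so each weight now meets two node values and the substitution fails. One might expect all four properties to move to the real hierarchy. Only two do. An *equation* that holds throughout $W$ can be differentiated with respect to the parameters, and this forces the two evaluations to agree wherever the network matters. An *inequality* forces nothing of the kind, and the worst fault for it solves a fractional program.

### 1.1 Contributions

**(C1)** Under any linear precondition on two inputs, deciding whether every fault leaves them with the same output, or the same class, is in co-NP. Non-interference and counterfactual fairness under faults are co-NP-complete (Theorem 4.4). For classes, faults range over the interior of the box.

**(C2)** Monotonicity, inversion resistance and the approximate forms of non-interference and fairness are ∀ℝ-complete under faults. This holds for fully connected networks $\mathbb R\to\mathbb R$ with two hidden layers and a uniform tolerance (Theorem 6.1).

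**(C3)** With one hidden layer, monotonicity under faults is in co-NP. With two, every violating fault may have exponential bit size (Section 6.3).

**(C4)** Deciding whether a sum of linear ratios takes a negative value on a box is ∃ℝ-complete (Corollary 5.3).

### 1.2 Related work

The closest result is [16, Thm. 6.4], that safety under faults is ∀ℝ-complete. Its proof uses parameters that are read on two edges, and parameters that are exact. Two copies of a network side by side do read each parameter twice, but they form a very restricted architecture, and (C1) shows that hardness need not carry over to it.

The linearisation of one evaluation goes back to Oettli and Prager [13], and for networks to Prabhakar and Rahimi Afzal [14]. Marzari et al. [11] prove NP-completeness of finding a bounded model shift that changes the decision on a given input. Like them, we put intended weights at endpoints of their intervals. For interval linear systems, NP-hardness with uniform widths is due to Kelsey and Kreinovich [10]. Two-input properties of fixed networks are verified in [3]. Training is ∃ℝ-complete [2, 4], by reductions that store the instance in a large data set; here there are only two inputs.

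The contrast between equations and inequalities has a Boolean precedent. Equivalence of read-once branching programs is decidable in randomised polynomial time [5], whereas containment is co-NP-complete [6].

Sums of linear ratios are known to be NP-hard to optimise [7, 12]. We know of no earlier ∃ℝ-hardness proof. The use of repeated squaring to pass to a strict inequality is standard; see [15].

## 2 Preliminaries

A *network* is a layered graph in which each edge has its own weight and each non-input node its own bias. Together these form the vector $\theta$. A *run* is a pair $(\theta,x)$ with $x$ an input. Input node $i$ has value $y_i=x_i$, and every other node computes
$$z_v=b_v+\sum_u\theta_{uv}y_u .$$
Hidden nodes have value $y_v=\mathrm{ReLU}(z_v)$. Output nodes have value $z_v$, so unlike in [16] they apply no activation. The *class* of an input is the least index of a maximal output.

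A *tolerance box* is a set $W=\prod_p[\theta^0_p-\varepsilon_p,\theta^0_p+\varepsilon_p]$ with rational data and **every** $\varepsilon_p>0$. It is *uniform* if all $\varepsilon_p$ are equal. We write $W^\circ$ for its interior. An *LP specification* is a finite system of weak rational linear inequalities.

**Problem 2.1.** Given a network, a tolerance box $W$, an LP specification $A$ and the further data named below, decide whether the following holds for all $\theta\in W$ and all $x,x'\in A$.

- **W-NonInt**, for a set $P$ of public coordinates: $x_P=x'_P$ implies $N_\theta(x)=N_\theta(x')$.
- **W-CFair**, for a rational affine involution $\iota$ of a protected coordinate: $x'=\iota x$ implies that $x$ and $x'$ have the same class.
- **W-Mono**, for a coordinate $i$: $x'-x\in\mathbb R_{\ge0}e_i$ implies $N_\theta(x)\le N_\theta(x')$.
- **W-InvRes**, for an LP specification $B$ and a rational $\delta\geq0$: $N_\theta(x),N_\theta(x')\in B$ implies $\|x-x'\|_\infty\le\delta$.

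**W-ApxNonInt** and **W-ApxCFair** are the first two problems with the conclusion replaced by $\|N_\theta(x)-N_\theta(x')\|_\infty\le\delta$.

In W-CFair alone we let $\theta$ range over $W^\circ$. This disregards violations that arise only through tie-breaking on the boundary of the box.

The class ∃ℝ consists of the problems reducible in polynomial time to the existential theory of the reals, and ∀ℝ consists of their complements. All six problems lie in ∀ℝ: introduce a variable for each parameter and for each node value in each of the two runs. We use two published results.

**Theorem 2.2** (Abrahamsen, Adamaszek, Miltzow [1]). *It is ∃ℝ-complete to decide whether a system of constraints $\xi_a+\xi_b=\xi_c$ and $\xi_a\xi_b=1$ has a solution with all variables in $[\frac12,2]$. This problem is called ETR-INV.*

**Theorem 2.3** (Jeronimo, Perrucci, Tsigaridas; a special case of [9, Thm. 1]). *Let $S$ be a polynomial of degree at most 4 on a compact box in $\mathbb R^k$, $k\ge2$. Suppose that $S$ and the $2k$ inequalities of the box have integer coefficients of absolute value at most $H$, where $H\ge6k$. If the minimum of $S$ is positive, then it is at least $(2^{4-k/2}H4^k)^{-k8^k}$.*

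## 3 One run

The *pattern* of a run lists the signs, in $\{-,0,+\}$, of all inputs $x_i$ and of all $z_v$ with $v$ hidden. The next lemma is the substitution of [13, 14]. We record that it also gives connectedness.

**Lemma 3.1.** *Fix a pattern and a system of rational linear equations and strict or weak inequalities in $x$, $N_\theta(x)$ and further variables $x'$. Let $\Sigma$ be the set of triples $(\theta,x,x')$ with $\theta\in W^\circ$ such that the run $(\theta,x)$ has this pattern and the system holds. If $\Sigma$ is non-empty, then it is connected and contains a rational point of polynomial bit size. The same holds with $W$ in place of $W^\circ$.*

*Proof.* Call an edge $uv$ *live* if the pattern makes $y_u\ne0$. For each live edge replace the variable $\theta_{uv}$ by $f_{uv}:=\theta_{uv}y_u$. All node values are then linear in $x$, the biases and the $f_{uv}$.

The condition on $\theta_{uv}$ says that $f_{uv}$ lies between $(\theta^0_{uv}-\varepsilon_{uv})y_u$ and $(\theta^0_{uv}+\varepsilon_{uv})y_u$. This is linear, because the sign of $y_u$ is known. The substitution is therefore a homeomorphism from $\Sigma$ onto the solution set of a linear system, with inverse $\theta_{uv}=f_{uv}/y_u$. That set is convex and has a rational point of polynomial size. ∎

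In particular, reachability under faults is in NP when no parameter is shared. The proof for $W$ also allows exact parameters, so the known substitution already settles the first open problem of [16] for ReLU networks.

## 4 Two runs that must agree

Fix an LP specification $\Pi$ on pairs $(x,x')$ and an *observation*, which is either the output vector or the class. We say that the network is *invariant* if the runs $(\theta,x)$ and $(\theta,x')$ have the same observation for every triple $(\theta,x,x')\in W^\circ\times\Pi$. For output vectors, continuity lets us replace $W^\circ$ by $W$. Both W-NonInt and W-CFair are thus questions of invariance. Primes will mark the node values of the second run.

### 4.1 Cores

**Definition 4.1.** The *roots* of a run are all output nodes if the output vector is observed, and the output nodes of maximal value if the class is observed.

If the class is observed and there is just one root, the *core* of the run consists of that root and is called *trivial*. Otherwise the core is the least set that contains the roots and, with each of its nodes, every predecessor other than a hidden node with $z_u<0$.

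A triple $(\theta,x,x')$ is *matched* if its two runs have the same core and $x_i=x'_i$ for every input node $i$ in that core.

An unmatched triple need not violate invariance itself. It is nevertheless a certificate that some triple does.

**Lemma 4.2.** *The network is invariant if and only if every triple in $W^\circ\times\Pi$ is matched.*

*Proof.* The runs of a matched triple have the same roots, which settles the case of classes. If the common core is non-trivial, all its outside predecessors have value $0$ in both runs. Induction over the layers then gives $z_v=z'_v$ on the core, which settles the case of output vectors.

Conversely, assume invariance and fix a triple. We keep $x,x'$ fixed and vary $\theta$. Call a node $u$ *stable* if $y_u=y'_u$ on a neighbourhood of $\theta$.

*Roots.* Suppose the output vector is observed. Differentiating $z_j=z'_j$ with respect to the weights into an output $j$ shows that its predecessors are stable.

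Suppose the class is observed, and let $j$ be a root of one run. After $b_j$ is raised by any small amount, $j$ is the class of that run and hence of the other. In the limit, $j$ is a root of the other run. So the roots coincide, and if there is only one we are done.

Otherwise take two roots $j\neq l$ and lower the biases of all other roots slightly. Near the resulting point both classes lie in $\{j,l\}$, and $f:=z_j-z_l$ and $f':=z'_j-z'_l$ are close to $0$. If $f\ne f'$ at a nearby point, subtracting $(f+f')/2$ from $b_j$ gives them opposite signs, which contradicts invariance. So $f=f'$ on a neighbourhood. Differentiate with respect to the weights into $j$. Since the values of earlier nodes do not depend on output biases, the predecessors of $j$ are stable.

*Hidden nodes.* Let $u$ be a stable hidden node with $z_u\ge0$ or $z'_u\ge0$ at $\theta$. After $b_u$ is raised slightly we have $y_u=y'_u>0$, so $z_u=z'_u$ on a neighbourhood of the new point. But $z_u-z'_u$ does not depend on $b_u$. Hence $z_u=z'_u$ on a neighbourhood of $\theta$. Differentiating with respect to the weights into $u$ shows that its predecessors are stable.

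Working backwards from the roots, the two cores therefore acquire the same nodes, and each of these is stable. A stable input node has $x_i=x'_i$. ∎

### 4.2 Short certificates

**Lemma 4.3.** *If $W^\circ\times\Pi$ contains an unmatched triple, then it contains one of polynomial bit size.*

*Proof.* Among all runs of all unmatched triples choose one whose core $K$ has the most nodes. By symmetry, assume it is the first run of its triple. Let $\Sigma\subseteq W^\circ\times\Pi$ consist of the triples that agree with the chosen one in the pattern of the first run, the roots of the first run, and the signs of all $x_i-x'_i$.

Every first run in $\Sigma$ has core $K$. By Lemma 3.1, $\Sigma$ is connected and has a point of polynomial size. We show that all of $\Sigma$ is unmatched. This is clear if $K$ contains an input with $x_i\ne x'_i$. Otherwise the matched triples in $\Sigma$ form the set $\Sigma_0$ of those whose second run has core $K$.

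*$\Sigma_0$ is open in $\Sigma$.* If $K$ is trivial, then $\Sigma_0$ is defined by strict inequalities. Suppose it is not. At a point of $\Sigma_0$, the outside predecessors of $K$ have $z'_u<0$, and in the second run the outputs outside $K$ are smaller than those in $K$. These strict inequalities persist nearby, and their counterparts for the first run hold throughout $\Sigma$. Induction over the layers gives $z_v=z'_v$ on $K$ at all nearby points of $\Sigma$. So the second core is still $K$ there.

*$\Sigma_0$ is closed in $\Sigma$.* Consider a limit point in $\Sigma$. By continuity the roots of the first run are roots of the second, and all hidden nodes of $K$ have $z'_v\ge0$. Thus the second core contains $K$. If the containment were proper, the triple would be unmatched and would have a run with a larger core than $K$.

The chosen triple is not in $\Sigma_0$, so connectedness gives $\Sigma_0=\emptyset$. ∎

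**Theorem 4.4.** *Deciding invariance is in co-NP. W-NonInt and W-CFair are co-NP-complete, also for uniform boxes.*

*Proof. Membership.* Guess a triple of polynomial size in $W^\circ\times\Pi$ and check that it is unmatched. This is correct by Lemmas 4.2 and 4.3.

*Hardness.* For a 3-CNF formula $\varphi$ with $m$ clauses, [16, Lemma 2.5] constructs a ReLU network $M_\varphi$ that takes the value $m$ at each satisfying assignment, and is at most $m-1$ everywhere if there is none. Add an input $t$, carried forward by a chain of ReLU nodes, and a hidden node
$$g:=\mathrm{ReLU}\bigl(M_\varphi(x)+t-m-\tfrac12\bigr).$$
Let the outputs be $g$ and $\frac14$, and let $A$ be the unit cube. Make $t$ the secret or protected coordinate, with $\iota t=1-t$. Choose a uniform tolerance of polynomial bit size so small that no fault moves $z_g$ by more than $\frac14$ on $A$.

If $\varphi$ is unsatisfiable, then $g=0$ under every fault, and both properties hold. If $x$ satisfies $\varphi$, the pair $(x,0),(x,1)$ violates both at $\theta^0$. ∎

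**Practical reading.** A network that is fair under all faults cannot owe this to cancellation. Wherever two classes tie, Lemma 4.2 says that a protected coordinate changed by $\iota$ is cut off from the tied outputs by missing edges or strictly inactive nodes.

## 5 Sums of linear ratios

The networks of Section 6 will produce quotients of affine forms. We first show that sums of such quotients can express polynomial equations.

**Lemma 5.1.** *Let $\alpha,\beta$ be affine forms with $|\alpha|\le4$ and $|\beta|\le8$ on a box, and let $0<\rho\le10^{-3}$. There is a sum $G(\alpha,\beta)$ of five quotients of affine forms such that, on the box,*
$$\tfrac12(\beta-\alpha^2)^2\ \le\ G(\alpha,\beta)\ \le\ 2(\beta-\alpha^2)^2 .$$
*Each denominator has the form $1+\rho d$, where $d$ is affine and $|d|\le12$ on the box.*

*Proof.* We have $Z^2(X-Y)^2-(X^2-Z^2)(Z^2-Y^2)=(XY-Z^2)^2$, and therefore
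$$\frac{Z^2}{X^2-Z^2}+\frac{Z^2}{Z^2-Y^2}-\frac{X+Y}{X-Y}
=\frac{(XY-Z^2)^2\,(X+Y)}{(X^2-Z^2)(Z^2-Y^2)(X-Y)}. \tag{1}$$
By partial fractions the left side equals
$$\frac{Z/2}{X-Z}-\frac{Z/2}{X+Z}+\frac{Z/2}{Z-Y}+\frac{Z/2}{Z+Y}-\frac{X+Y}{X-Y}.$$
Substitute
$$X=4+4\rho\alpha+\rho^2\beta,\qquad Y=1+2\rho\alpha+\rho^2\beta,\qquad Z=2+3\rho\alpha+\rho^2\beta .$$
Then $XY-Z^2=\rho^2(\beta-\alpha^2)$. The forms
$$X-Z,\quad X+Z,\quad Z-Y,\quad Z+Y,\quad X-Y,\quad X+Y$$
equal $2,6,1,3,3,5$ respectively, each multiplied by a factor $1+\rho d$ with $|d|\le12$. These factors lie in $[0.988,1.012]$. Let $G$ be (1) multiplied by $108/(5\rho^4)$. ∎

The next statement includes a normalisation that Section 6 needs.

**Theorem 5.2.** *From an ETR-INV instance one can compute in polynomial time integers $k<n$ with $n\ge5$, and rational affine forms $D_i,L_i$ on $\mathbb R^k$ for $1\le i<n$, such that with $R:=12n^2$:*

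1. *each $D_i$ maps $[-1,1]^k$ into $[-1,1]$, we have $D_i(\xi)=\xi_i$ for $i\le k$, and $\sum_iD_i=0$;*
2. *the minimum $F_{\min}$ over $[-1,1]^k$ of*
$$F(\xi):=\sum_{i<n}\frac{L_i(\xi)}{R+D_i(\xi)}$$
*is negative if the instance is satisfiable, and positive otherwise.*

*Proof. Equations.* Write each addition as $0=(\xi_a+\xi_b-\xi_c)^2$. For each inversion add a variable $\zeta\in[0,4]$ and write $\zeta=(\xi_a-\xi_b)^2$ and $\zeta+4=(\xi_a+\xi_b)^2$. Every equation now has the form $\beta_j=\alpha_j^2$, with the bounds of Lemma 5.1.

Put $S:=\sum_j(\beta_j-\alpha_j^2)^2$. If the instance is satisfiable, $S$ has a zero on the box. Theorem 2.3 gives a computable, polynomially bounded $\ell\ge2$ such that otherwise $S\ge\gamma:=2^{-2^\ell}$ on the box.

*A small negative term.* Put $\eta_0:=\frac12$, add variables $\eta_1,\dots,\eta_\ell\in[0,\frac12]$, and let $e_i:=\eta_i-\eta_{i-1}^2$. Squaring is 1-Lipschitz on $[0,\frac12]$, so $|\eta_\ell-\gamma|\le\sum_i|e_i|$. Hence $\eta_\ell^2\le2\gamma^2+2\ell\sum_ie_i^2$. Define
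$$F:=\sum_jG(\alpha_j,\beta_j)+8\ell\sum_{i=1}^{\ell}G(\eta_{i-1},\eta_i)-G(0,\eta_\ell).$$
By Lemma 5.1,
$$F\ \ge\ \tfrac12S+4\ell\sum_ie_i^2-2\eta_\ell^2\ \ge\ \tfrac12S-4\gamma^2. \tag{2}$$
For an unsatisfiable instance this is positive, because $\gamma\le\frac1{16}$. For a satisfiable one, take a zero of $S$ and make all $e_i=0$. Then $F\le-\gamma^2/2$.

*Normalisation.* Rescale each of the $k$ variables to $[-1,1]$. Let $g$ be the number of quotients in $F$, which does not depend on $\rho$. Put $n:=2(k+g)+1$ and $\rho:=1/(12R)$, which is less than $10^{-3}$. Each denominator $1+\rho d$ equals $(R+d/12)/R$.

Let the $D_i$ be the $k$ coordinates, then the $g$ forms $d/12$, and then the negatives of these $k+g$ forms. Put $L_i=0$ wherever $D_i$ does not come from a denominator. ∎

Membership in ∃ℝ is immediate, so we obtain the following.

**Corollary 5.3.** *Given a rational box and a sum of quotients of rational affine forms whose denominators are positive on it, deciding whether the sum takes a negative value there is ∃ℝ-complete.*

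## 6 Two runs that must satisfy an inequality

**Theorem 6.1.** *W-Mono, W-InvRes, W-ApxNonInt and W-ApxCFair are ∀ℝ-complete. Hardness holds already when*

- *the network is fully connected, with one input, two hidden layers and one output, and*
- *the box is uniform, with any prescribed rational tolerance $\varepsilon\in(0,1]$.*

*For a suitable inverse-polynomial $\varepsilon$, all nominal parameters may also be taken in $[-1,1]$.*

The idea is as follows. A fault that wants the output to fall must keep certain decreasing nodes of the second layer active. To lift such a node by an amount $H$, it raises the weight from a first-layer node of value $p_u$ by $H/p_u$. If that first-layer node has slope $u$, the slope of the lifted node grows by $uH/p_u$. The total price is a sum of linear ratios. We arrange the other parameters so that no use of their tolerances is cheaper.

### 6.1 A normal form

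Take the data of Theorem 5.2. Put $T:=n+2$ and $Q:=[R-T,R+T]^n$. Since $R\ge(2n-1)T$ and $R-T\ge 2n$, every $p\in Q$ satisfies
$$0<\frac1{p_1}\le\frac2{p_2}\le\dots\le\frac n{p_n}\le\frac12 . \tag{3}$$
For $\xi\in[-1,1]^k$ put
$$p^\xi:=\bigl(R+D_1(\xi),\dots,R+D_{n-1}(\xi),\,R-1\bigr)\in[R-1,R+1]^n .$$

**Lemma 6.2.** *One can compute in polynomial time $r=O(n)$ affine forms $H_v$ in $p_1,\dots,p_{n-1}$, indices $1\le u_v<n$, and rationals $0<\kappa\le1$ and $0<c\le\frac1{4r(R+1)}$, such that:*

1. *$|H_v|\le\frac1{4r}$ on $Q$, and $H_v\ge0$ on $Q$ whenever $u_v>1$;*
2. *the function*
$$\Phi(p):=\sum_{v=1}^r\frac{u_v}{p_{u_v}}\,\mathrm{ReLU}(H_v(p))-c$$
*satisfies $\Phi(p^\xi)=\kappa F(\xi)$ for all $\xi\in[-1,1]^k$, and $\Phi\ge\kappa F_{\min}$ on $Q$.*

*Proof.* Write $q_i:=p_i-R$ and $\bar q:=(q_1,\dots,q_k)$. Put $\tilde F(p):=\sum_{i<n}L_i(\bar q)/p_i$. Let $E_j$ range over the forms $\pm q_i-1$ for $i\le k$ and $\pm(q_i-D_i(\bar q))$ for $k<i<n$, and put $V:=\sum_j\mathrm{ReLU}(E_j)$.

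Given $p\in Q$, let $\xi$ be $\bar q$ clamped to $[-1,1]^k$. The absolute values of the coefficients of each $D_i$ sum to at most 1, so $|p_i-p^\xi_i|\le V(p)$ for all $i<n$. By bounding partial derivatives, compute a Lipschitz constant $\Lambda$ of $\tilde F$ on $Q$ for the maximum norm. As $\tilde F$ does not depend on $p_n$,
$$\tilde F(p)+\frac{\Lambda(R+T)}{p_1}V(p)\ \ge\ \tilde F(p^\xi)=F(\xi). \tag{4}$$
Equality holds at $p=p^\xi$, where $V$ vanishes.

Choose $C>0$ such that $L_i(\bar q)+Cp_i\ge0$ on $Q$ for all $i$. Take as the $H_v$ the forms $\kappa(L_i(\bar q)+Cp_i)/i$, with index $i$, and the forms $\kappa\Lambda(R+T)E_j$, with index 1. Put $c:=\kappa C(n-1)$. Then $\Phi$ is $\kappa$ times the left side of (4). A sufficiently small $\kappa$ of polynomial bit size gives the stated bounds. ∎

By item 1, each $p_i$ has a coefficient of absolute value at most 1 in $H_v$. Let $h_v$ be the value of the linear part of $H_v$ at $(1,2,\dots,n)$. It is a difference of two values of $H_v$ on $Q$, so $|h_v|\le1$. Put $s_v:=n+h_v$.

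### 6.2 The network

The input is $t$. The construction depends on a rational $\mu\ge6r$, to be chosen later. We describe the box through offsets $\sigma_i$ and $o_{vi}$, each ranging independently over $[0,2]$.

*First layer.* There are $n$ nodes, with arguments $p_i(t)=b_i+\tau_it$, where
$$b_i\in[R-1,R+1],\qquad \tau_i=i+\sigma_i\quad(i<n),\qquad \tau_n=n-\sigma_n .$$
For $|t|\le1$ we have $p(t)\in Q$, so these nodes are active and have the values $p_i(t)$.

*Second layer.* There are $r+1$ nodes, with arguments
$$z_v=-H_v(p)-(p_n-R+1)+\sum_{i=u_v}^{n}o_{vi}p_i-\sum_{i=1}^{u_v-1}o_{vi}p_i-o_{v0}\qquad(1\le v\le r),$$
$$z_0=6r\sum_{i<n}p_i+\mu(R+T-p_n)+\sum_{i=1}^no_{0i}p_i+o_{00}.$$
Note that $z_0>0$ for $|t|\le1$.

*Output.* We put
$$N_\theta(t)=b+\sum_{v=0}^ra_v\,\mathrm{ReLU}(z_v),\qquad b\in[-1,1],\quad a_0\in[1,3],\quad a_v\in[0,2]\ \ (v\ge1).$$

The network is fully connected, and each weight and bias ranges independently over an interval of length 2. So $W$ is uniform with tolerance 1.

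Put $\Gamma:=3rn(n-1)-\mu n$, and let $a^*\in\{1,3\}$ minimise $a^*\Gamma$. Define
$$\Theta:=a^*\Gamma-2\sum_{v=1}^rs_v+2c,\qquad y^*:=a^*\bigl(6r(n-1)R+\mu(T+1)\bigr).$$

**Lemma 6.3.** *For all $\theta\in W$ and all $-1\le t<t'\le1$ with $t'\ge0$,*
$$\frac{N_\theta(t')-N_\theta(t)}{t'-t}\ \ge\ \Theta+2\kappa F_{\min}.$$

*Proof.* Put $p:=p(t')$ and $|\sigma|:=\sum_i\sigma_i$. Each $z_v$ is affine on $[-1,1]$. Write $\dot z_v$ for its slope, and $\Delta_v$ for the difference quotient of $\mathrm{ReLU}(z_v)$ between $t$ and $t'$.

All $\tau_i$ are positive and $\mu\ge6r$, so $\Delta_0=\dot z_0\ge\Gamma+6r|\sigma|$. Hence
$$a_0\Delta_0\ \ge\ a^*\Gamma+6r|\sigma|. \tag{5}$$

Fix $v\ge1$, and write $u:=u_v$ and $\lambda:=u/p_u$. We claim that
$$\Delta_v\ \ge\ -s_v+\lambda\,\mathrm{ReLU}(H_v(p))-3|\sigma| . \tag{6}$$
The right side is negative. So (6) holds if $z_v(t)\le0$, since then $\Delta_v\ge0$.

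Assume $z_v(t)>0$. By (3) we have $\lambda\le\frac12\le\frac1{t'-t}$, and thus
$$\Delta_v=\dot z_v+\frac{\mathrm{ReLU}(-z_v(t'))}{t'-t}\ \ge\ \dot z_v+\lambda\,\mathrm{ReLU}(-z_v(t')).$$
The weights into $v$ have absolute value at most 3. Comparing with the case $\sigma=0$ therefore gives
$$\dot z_v\ge-s_v+J-3|\sigma|,\qquad\text{where}\quad J:=\sum_{i=u}^n i\,o_{vi}-\sum_{i=1}^{u-1}i\,o_{vi}.$$
It remains to show that
$$J+\lambda\,\mathrm{ReLU}(-z_v(t'))\ \ge\ \lambda\,\mathrm{ReLU}(H_v(p)). \tag{7}$$

If $H_v(p)<0$, then $u=1$ by Lemma 6.2. So $J\ge0$ and (7) holds.

Otherwise we use (3), which gives $i\ge\lambda p_i$ for $i\ge u$ and $i\le\lambda p_i$ for $i<u$. Thus
$$J\ \ge\ \lambda\Bigl(\sum_{i=u}^no_{vi}p_i-\sum_{i=1}^{u-1}o_{vi}p_i\Bigr)
=\lambda\bigl(z_v(t')+H_v(p)+(p_n-R+1)+o_{v0}\bigr).$$
Here $o_{v0}\ge0$, and $p_n\ge R-1$ because $t'\ge0$. Since $z+\mathrm{ReLU}(-z)\ge0$ for every $z$, we obtain (7), and with it (6).

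As $0\le a_v\le2$ and the right side of (6) is negative, $a_v\Delta_v$ is at least twice that right side. Sum over $v$ and add (5). The terms in $|\sigma|$ cancel, and what remains is $\Theta+2\Phi(p)$. Lemma 6.2 completes the proof. ∎

**Lemma 6.4.** *If $F_{\min}<0$, there are $\theta,\theta'\in W$ and $t_0\in(0,1]$ such that, on $[-1,t_0]$, the function $N_\theta$ is affine with slope less than $\Theta$, and $N_{\theta'}(t)=y^*+\Theta t$.*

*Proof.* Choose $\xi$ with $F(\xi)<0$, and put $p:=p^\xi$ and $\lambda_v:=u_v/p_{u_v}$. For $0<\omega\le\frac1{4r}$ set $b_i:=p_i$ and $a_0:=a^*$. For $v\ge1$ set
$$a_v:=2,\qquad o_{vu_v}:=\frac{\mathrm{ReLU}(H_v(p))+\omega}{p_{u_v}}\in[0,2].$$
Let all other offsets be $0$. Then for $v\ge1$,
$$z_v(0)=\mathrm{ReLU}(-H_v(p))+\omega\in\Bigl(0,\frac1{2r}\Bigr],\qquad
\dot z_v=-s_v+\lambda_v\bigl(\mathrm{ReLU}(H_v(p))+\omega\bigr)<0 .$$
So all nodes are active on some interval $[-1,t_0]$ with $t_0>0$. There the network is affine, with slope
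$$\Theta+2\kappa F(\xi)+2\omega\sum_v\lambda_v .$$
A small $\omega$ gives $\theta$.

For $\theta'$ take $\omega:=-\kappa F(\xi)/\sum_v\lambda_v$, which makes the slope $\Theta$. This $\omega$ is at most $\frac1{4r}$, because $-\kappa F(\xi)=-\Phi(p)\le c$ and $\sum_v\lambda_v\ge1/(R+1)$. Since $\sum_iD_i=0$, we have $a^*z_0(0)=y^*$. The value of the network at $0$ is therefore $y^*+2\sum_{v\ge1}z_v(0)+b$. The middle term lies in $(0,1]$, and we choose $b$ to cancel it. Finally, take the smaller of the two values of $t_0$. ∎

*Proof of Theorem 6.1.* Membership was noted in Section 2. In each case below, the property holds if and only if the ETR-INV instance is unsatisfiable.

*Monotonicity.* Choose $\mu$ so that $\Gamma=2\sum_vs_v-2c$. Then $0<\Gamma\le2r(n+1)\le3rn(n-3)$, and the last bound means that $\mu\ge6r$. Moreover $a^*=1$ and $\Theta=0$. Let $A=[0,1]$. If $F_{\min}>0$, every $N_\theta$ is strictly increasing on $A$ by Lemma 6.3. If $F_{\min}<0$, some $N_\theta$ is strictly decreasing on $[0,t_0]$ by Lemma 6.4.

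*Inversion resistance.* Keep this $\mu$, and let $A=[-1,1]$, $B=\{y^*\}$ and $\delta=1$. Of two points of $A$ at distance more than 1, the larger is positive. If $F_{\min}>0$, such points have different outputs by Lemma 6.3. If $F_{\min}<0$, then $N_{\theta'}$ maps both $-1$ and $t_0$ to $y^*$.

*The approximate properties.* Take $\mu:=14rn(n+1)$. Then $\Gamma<0$ and $\Theta<0$. Under every fault,
$$\dot z_0\le(6r+2)n(n+1)-\mu(n-2)<-6rn(n+1),$$
while $|\dot z_v|\le3n(n+1)$ for $v\ge1$. So every $N_\theta$ is decreasing on $A:=[-1,0]$. Let $P=\emptyset$, $\iota t=-1-t$ and $\delta=-\Theta$. Both properties then say that $N_\theta(0)-N_\theta(-1)\ge\Theta$ for all $\theta\in W$. By the two lemmas, this holds exactly when $F_{\min}>0$.

*The tolerance.* Both lemmas remain valid if the bias offsets $o_{v0}$, $0\le v\le r$, range over $[0,2/\varepsilon]$ and $b$ ranges over $[-\varepsilon^{-2},\varepsilon^{-2}]$. Now multiply all weights and the first-layer biases by $\varepsilon$, the second-layer biases by $\varepsilon^2$, and $b$ by $\varepsilon^3$. Every tolerance becomes $\varepsilon$ and the output is multiplied by $\varepsilon^3$. Scale $y^*$ and $\Theta$ accordingly. All nominal parameters are then bounded by $\varepsilon$ times a fixed polynomial in $n$, which gives the last claim. ∎

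### 6.3 Depth and precision

**Proposition 6.5.** *For networks with one hidden layer, W-Mono is in co-NP.*

*Proof.* Let $\tau_u$ be the weight from input $i$ to hidden node $u$, and $a_u$ the weight from $u$ to a given output. Missing edges count as weight $0$. That output fails to be monotone if and only if there are $\theta\in W$, $x\in A$ and $s>0$ with
$$x+se_i\in A,\qquad x_i\ne0,\qquad z_u\ne0\text{ for all }u,\qquad\sum_{u:\,z_u>0}a_u\tau_u<0 .$$
Sufficiency is clear. For necessity, take a violating segment and perturb the biases so that no $z_u$ vanishes identically on it. Then pick a generic point of a piece with negative slope.

The last inequality survives moving each $a_u$ to a suitable endpoint of its interval. Guess the output, these endpoints and the pattern. After multiplication by $|x_i|$, the inequality is linear in the variables $f_{iu}=\tau_ux_i$ from the proof of Lemma 3.1. What remains is a linear feasibility problem. ∎

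**Corollary 6.6.** *For every $\ell\ge2$ there is a negative instance of W-Mono, with $O(\ell)$ nodes and size polynomial in $\ell$, in which every violating rational $\theta$ has bit size at least $2^\ell$.*

*Proof.* Apply the construction to the empty system, so that $S=0$. By (2), $-4\gamma^2\le F_{\min}<0$. By Lemma 6.3, a violating $N_\theta$ has a linear piece with slope in $[-8\gamma^2,0)$.

That slope is a sum of products of three distinct parameters. It is thus an integer multiple of $1/M$, where $M$ is the product of the denominators in $\theta$. Hence $M\ge1/(8\gamma^2)\ge2^{2^\ell}$. ∎

**Practical reading.** A verifier for interval networks can be applied to two copies of a model with independent faults. This is sound, but it forgets that both inputs meet the same device. By Theorem 6.1, no polynomial-time translation to mixed integer linear programming restores that dependence exactly, unless NP = ∃ℝ. The obstacle concerns exact verification. On a bounded domain, a violation of monotonicity by a margin $2^{-\mathrm{poly}}$ survives rounding of $\theta$ and so has a short certificate.

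## 7 Summary and open problems

| Property | Fixed network | Under faults |
|---|---|---|
| Non-interference | co-NP-complete [16] | co-NP-complete (Thm. 4.4) |
| Counterfactual fairness | co-NP-complete [16] | co-NP-complete (Thm. 4.4) |
| Approximate forms of these two | in co-NP [16, Lemma 3.2] | ∀ℝ-complete (Thm. 6.1) |
| Monotonicity | co-NP-complete [16] | ∀ℝ-complete (Thm. 6.1) |
| Inversion resistance | co-NP-complete [16] | ∀ℝ-complete (Thm. 6.1) |

We leave three questions open.

1. Does invariance stay in co-NP when some parameters are exact, or when classes are compared on the boundary of $W$? Lemma 4.2 needs room to move every parameter.
2. Is W-Mono ∀ℝ-hard for deep networks of bounded width?
3. What is the complexity of W-InvRes with one hidden layer?
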